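\documentclass[aps,pre,twocolumn,nofootinbib,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sw}{\sigma_w^2}
\newcommand{\sbb}{\sigma_b^2}
\newcommand{\qs}{q^{*}}

\begin{document}

\title{A one-layer proof of the finite-width shift of the edge of chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two nearby inputs to a deep random network of width $N$ separate at a rate that differs from its mean-field value at order $1/N$. Caesar obtained the drift and the long-run variance of their log squared distance by a formal expansion, which needs the stationary moments of the layers and the correlations between successive steps. We give a simpler derivation that computes neither. We add to the log squared distance the excess growth that mean-field theory predicts for all later layers. Up to a constant, a step of the corrected walk is then $G(S)-G(\E S)$, where $S$ is a mean of $N$ independent terms. The Hessian of $G$ gives the drift and its gradient gives the variance. We also prove the stationarity that the original expansion assumes, and bound both errors by $O(N^{-2})$.
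\end{abstract}

\maketitle

\section{Introduction}

Whether a deep network can be trained depends on what its random initial layers do to a small change of the input. At infinite width each layer multiplies the squared size of the change by a fixed factor $\chi_1$ \cite{poole,schoenholz}. The change dies out if $\chi_1<1$ and grows if $\chi_1>1$, and the boundary between these cases is the edge of chaos.

At finite width $N$ the factors are random. For linear and ReLU-type networks they are independent, and their product is well understood \cite{cohen,sussillo,hanin,kogler}. For $\tanh$ they are dependent, because each involves the size of the signal and its alignment with the perturbation, and both remember earlier layers. Caesar \cite{caesar} found that the logarithm of the product has drift and long-run variance
\begin{equation}
\begin{aligned}
 \mu_d&=\ln\chi_1+a_1/N+O(N^{-2}),\\
 \sigma_d^2&=b_1/N+O(N^{-2}),
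\end{aligned}
\label{eq:main}
\end{equation}
with explicit coefficients [Eqs.~(8) and (9) there, written without error terms]. That derivation, the only one we know, takes the signal size and the alignment to be stationary. It expands the step in their fluctuations and in the sampling noise, inserts three stationary moments and, for $b_1$, adds the correlations between steps.

We remove the dependence before expanding. A bounded correction of the walk, which changes neither $\mu_d$ nor $\sigma_d^2$, turns each step into a smooth function of a sample mean minus its value at the true mean. Both coefficients then come from a single layer at the mean-field fixed point. Section~\ref{sec:drift} gives this argument and replaces the whole of the earlier calculation. Section~\ref{sec:settle} proves the stationarity that the earlier calculation assumes.

The tools are known. Summing an observable along the mean-field trajectory is the Poisson-equation, or Stein, method of Ying \cite{ying} and of Gast and Van Houdt \cite{gast17}. Closest to our use is the work of Gast, Latella and Massink \cite{gast18} on the $1/N$ correction to stationary means in discrete-time population models. Correcting a sum to a martingale is Gordin's idea \cite{gordin}, and expanding a function of a sample mean is the delta method \cite{cramer}. Beyond standard inequalities, the one result we use without proof is Harris' ergodic theorem \cite{hairer}.

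\section{Model}

\subsection{Mean-field quantities}

The layers obey $z^{(\ell+1)}=W^{(\ell+1)}\phi(z^{(\ell)})+b^{(\ell+1)}$, with independent entries $W_{ij}\sim\mathcal N(0,\sw/N)$ and $b_i\sim\mathcal N(0,\sbb)$. For a standard Gaussian $\zeta$, put
\begin{equation*}
 F(q)=\sw\E[\phi(\sqrt q\zeta)^2]+\sbb,\quad P(q)=\E[\phi'(\sqrt q\zeta)^2].
\end{equation*}
The steady signal solves $F(\qs)=\qs$. Functions and Gaussian averages without an argument are taken at $\qs$; thus $\chi_1=\sw P$ and $P_4=\E[\phi'^4]$. The constants $C,c>0$ and $\theta\in(0,1)$ do not depend on $N$ and may change between lines, and $\|\cdot\|_p$ is the $L^p$ norm.

Reference~\cite{caesar} leaves its hypotheses implicit. We use the following.

(i) The logarithm has moments: $\phi$ is Lipschitz, $\phi(0)=0$, and $\|\ln|\phi'(\sqrt q\zeta)|\|_4\le C(q+1/q)$ for $q>0$.

(ii) The mean-field signal settles: $\qs$ is the only positive fixed point of $F$, and
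\begin{equation*}
 \liminf_{q\to0}F(q)/q>1>\limsup_{q\to\infty}F(q)/q.
\end{equation*}
At zero bias we also ask that $|\phi(z)|\ge c\min(|z|,1)$.

(iii) The fixed point is stable: $F'^2<\min(1,\chi_1)$. This is what makes the variances that enter $a_1$ finite and positive [Eq.~(\ref{eq:moments})].

For $\tanh$ and $\mathrm{erf}$ all three hold whenever $\qs>0$, in either phase and with or without bias. Indeed $|\ln\phi'(z)|\le C(1+z^2)$, which gives (i). Since $\phi(z)/z$ decreases to zero with $|z|$, the ratio $F(q)/q$ has a negative derivative and tends to zero, which gives (ii) and $0<F'<1$. Gaussian integration by parts gives $F'=\chi_1+\sw\E[\phi\phi'']\le\chi_1$, hence (iii). Linear and ReLU-type activations need no conditions (Sec.~\ref{sec:shift}).

\subsection{Finite width: a layer as a sample mean}

As in Ref.~\cite{caesar}, the two inputs are infinitesimally close, so their difference obeys $\delta^{(\ell+1)}_i=\sum_jW^{(\ell+1)}_{ij}\phi'(z^{(\ell)}_j)\delta^{(\ell)}_j$. The rows of $W$ are independent Gaussian vectors. Given the earlier layers, the pairs $(z_j,\delta_j)$ of layer $\ell$ are therefore independent centred Gaussians, with variances $Q_\ell$ and $D_\ell$ and correlation $r_\ell$. The starting values $Q_0,D_0>0$ and $r_0\in[-1,1]$ are arbitrary. The walk is $X_\ell=\ln D_\ell$, and
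\begin{equation}
 \mu_d=\lim_{\ell\to\infty}\E[X_{\ell+1}-X_\ell],\quad
 \sigma_d^2=\lim_{\ell\to\infty}\frac{\Var X_\ell}{\ell}.
 \label{eq:limits}
\end{equation}

We keep the name \emph{surroundings} for $u=(x,r)$, where $x=Q-\qs$. Put $\eta_j=\delta_j/\sqrt{D_\ell}$ and $S=\frac1N\sum_j\xi(z_j,\eta_j)$, with
\begin{equation*}
 \xi=\big(\sw\phi'(z)^2\eta^2,\ \sw\phi(z)^2+\sbb,\ \sw\phi(z)\phi'(z)\eta\big).
\end{equation*}
Computing the covariance of the next layer gives
\begin{equation}
\begin{aligned}
 X_{\ell+1}-X_\ell&=\ln S_1,\\
 u_{\ell+1}=U(S)&\equiv\big(S_2-\qs,\ S_3/\sqrt{S_1S_2}\big).
\end{aligned}
\label{eq:chain}
\end{equation}
So $u_\ell$ is a Markov chain, and we write $\E_u$ for averages when it starts at $u$. Let $m(u)$ and $\Gamma(u)$ be the mean and covariance of $\xi$. With $z=\sqrt Q\zeta$ we have $\E[\eta|\zeta]=r\zeta$ and $\E[\eta^2|\zeta]=1+r^2(\zeta^2-1)$. Differentiating $F$ under the average, and $P$ through the Gaussian density, then gives
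\begin{equation}
\begin{gathered}
 m_1=\sw\big[P(Q)+2Qr^2P'(Q)\big],\\
 m_2=F(Q),\qquad m_3=r\sqrt Q\,F'(Q).
\end{gathered}
\label{eq:m}
\end{equation}

Finally we say precisely what it means for the surroundings to become stationary, with fluctuations of size $N^{-1/2}$. Put
\begin{equation*}
 w(q)=\Big|\frac q{\qs}-\frac{\qs}q\Big|,\qquad \rho(u)=w(Q)+|r|,
\end{equation*}
so that $|u|\le C\rho$ and $Q+1/Q\le C(1+\rho)$. Let $\Lambda_p=1+(\sqrt N\rho)^p$. For large $N$ the chain has a stationary law $\pi$, and for $p=4,8$ and every function $|\psi|\le\Lambda_p$,
\begin{equation}
 \pi(\Lambda_p)\le C,\quad |\E_u\psi(u_n)-\pi(\psi)|\le C\theta^n\Lambda_p(u).
 \label{eq:settle}
\end{equation}
We prove this in Sec.~\ref{sec:settle}, independently of Sec.~\ref{sec:drift}.

\section{Results}

\subsection{Drift and variance from one layer}
\label{sec:drift}

First we correct the walk. If $S$ is replaced by its mean, the surroundings follow the map $T=U\circ m$, and the step exceeds $\ln\chi_1$ by $f=\ln(m_1/\chi_1)$. Both are holomorphic near $u=0$, since the Gaussian integrals $F(q)$ and $P(q)$ are holomorphic for $\operatorname{Re}q>0$. Both vanish at $0$, where $T$ has derivative $\operatorname{diag}(F',F'/\sqrt{\chi_1})$. By (iii), $|T(u)|\le\theta|u|$ on a small complex ball. The total future excess
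\begin{equation}
 h(u)=\sum_{n\ge0}f(T^nu)=f(u)+h(Tu)
 \label{eq:h}
\end{equation}
therefore converges uniformly on that ball. It is bounded, holomorphic and even in $r$. Set $h=0$ outside the ball, and define
\begin{equation*}
 Y_\ell=X_\ell+h(u_\ell),\qquad G(S)=\ln S_1+h(U(S)).
\end{equation*}
Equation~(\ref{eq:h}) says that $G(m(u))=\ln\chi_1+h(u)$. Whenever $u_\ell$ is in the ball, we thus have the exact identity
\begin{equation}
 Y_{\ell+1}-Y_\ell=\ln\chi_1+G(S)-G(m).
 \label{eq:key}
\end{equation}

Second we expand $G$. Let $S$ be any mean of $N$ independent copies of a vector with mean $m$, covariance $\Gamma$ and bounded moments of every order. If $G$ is smooth on a fixed closed ball about $m$, and $\|G(S)\|_4$ is at most a power of $N$, then
\begin{equation}
\begin{aligned}
 \E G(S)-G(m)&=\tfrac1{2N}\tr(\Gamma\,\nabla^2G)+O(N^{-2}),\\
 \Var G(S)&=\tfrac1N\nabla G\cdot\Gamma\,\nabla G+O(N^{-2}),
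\end{aligned}
\label{eq:delta}
\end{equation}
with derivatives taken at $m$. To see this, note that $S$ leaves the ball with a probability below any power of $1/N$, so that event is negligible by the Cauchy--Schwarz inequality. Taylor's formula to third order gives the first line, because the third and fourth moments of $S-m$ are $O(N^{-2})$. The same argument for $G^2$ gives the second.

In our case $\frac1N\sum_j\ln\xi_1(z_j,\eta_j)\le\ln S_1\le S_1$, so (i) gives $\|G(S)\|_4\le C(1+\rho)$. Hence Eq.~(\ref{eq:delta}) holds uniformly for $u$ in a smaller ball $\mathcal B$ about $0$. Its two coefficients of $1/N$ are smooth in $u$, as $m$ and $\Gamma$ are Gaussian integrals. They are even in $r$, by the symmetry $\eta\to-\eta$. Call their values at the origin $a_1$ and $b_1$. Given $u$, the corrected step then has mean and variance
\begin{equation}
\begin{aligned}
 y(u)&=\ln\chi_1+(a_1+a'x)/N+O(N^{-2}+\rho^4),\\
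 v(u)&=(b_1+b'x)/N+O(N^{-2}+\rho^4),
\end{aligned}
\label{eq:yv}
\end{equation}
for some constants $a'$ and $b'$; we used $|u|^2/N\le N^{-2}+|u|^4$. Outside $\mathcal B$ these formulas hold trivially, because there $\rho\ge c$ and the step has $L^4$ norm at most $C\rho$.

Third we average, using Eq.~(\ref{eq:settle}). The error terms have stationary mean $O(N^{-2})$. So does $x/N$, since $\E_u x_1=F(Q)-\qs=F'x+O(\rho^2)$ gives $(1-F')\pi(x)=O(1/N)$. As $\E h(u_\ell)$ converges,
\begin{equation*}
 \mu_d=\pi(y)=\ln\chi_1+a_1/N+O(N^{-2}),
\end{equation*}
and likewise $\pi(v)=b_1/N+O(N^{-2})$.

The dependence that remains between steps is too weak to affect the variance. By Eq.~(\ref{eq:yv}), $y$ is within $CN^{-3/2}\Lambda_4$ of a constant. Equation~(\ref{eq:settle}) therefore bounds $g(u)=\sum_{n\ge0}[\E_uy(u_n)-\mu_d]$ in modulus by $CN^{-3/2}\Lambda_4$. By construction $Y_\ell+g(u_\ell)-\ell\mu_d$ is a martingale, and it differs from $X_\ell-\ell\mu_d$ by a term bounded in $L^2$. Its steps are uncorrelated, with a conditional variance $\tilde v(u)\le C\Lambda_8$, so $\sigma_d^2$ exists and equals $\pi(\tilde v)$. The triangle inequality gives
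\begin{equation*}
 \big|\sigma_d-\sqrt{\pi(v)}\big|\le\sqrt{\pi(g^2)}=O(N^{-3/2}),
\end{equation*}
and hence $\sigma_d^2=b_1/N+O(N^{-2})$.

It remains to read off $a_1$ and $b_1$. To second order, Eq.~(\ref{eq:m}) gives $f=f_1x+f_2x^2+f_3r^2$, with
\begin{equation*}
 f_1=\frac{P'}P,\quad f_2=\frac12\Big(\frac{P''}P-\frac{P'^2}{P^2}\Big),\quad f_3=2\qs\frac{P'}P.
\end{equation*}
Writing $h=h_1x+h_2x^2+h_3r^2+O(|u|^3)$ in Eq.~(\ref{eq:h}) gives
\begin{equation}
\begin{gathered}
 h_1=\frac{f_1}{1-F'},\qquad h_2=\frac{f_2+\frac12F''h_1}{1-F'^2},\\
 h_3=\frac{f_3}{1-F'^2/\chi_1}.
\end{gathered}
\label{eq:hi}
\end{equation}
At $m(0)=(\chi_1,\qs,0)$ the gradient of $G$ is $(1/\chi_1,h_1,0)$. Its Hessian is diagonal, with entries $-1/\chi_1^2$, $2h_2$ and $2h_3/(\qs\chi_1)$. Therefore
\begin{align}
 a_1&=-\frac12\Big(\frac{3P_4}{P^2}-1\Big)+h_2\Gamma_{22}+\frac{h_3\Gamma_{33}}{\qs\chi_1},\label{eq:a1}\\
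 b_1&=\Var\Big[\frac{\phi'^2\eta^2}{P}+h_1\sw\phi^2\Big].\label{eq:b1}
\end{align}
Here $\Gamma_{22}=\sigma_w^4\Var[\phi^2]$ and $\Gamma_{33}=\sigma_w^4\E[\phi^2\phi'^2]$, and $\eta$ is a standard Gaussian independent of $z\sim\mathcal N(0,\qs)$.

This is the theorem. \emph{Under (i)--(iii), for all sufficiently large $N$ and any starting values, the limits (\ref{eq:limits}) exist and satisfy Eq.~(\ref{eq:main}), with coefficients (\ref{eq:a1}) and (\ref{eq:b1}).}

Reference~\cite{caesar} writes $a_1$ in terms of stationary moments, which we obtain as a by-product. Take $f=x$, $x^2$ or $r^2$ in Eq.~(\ref{eq:h}). Then $f(u)+h(u_1)-h(u)=h(U(S))-h(U(m))$ on $\mathcal B$, and the left side is $O(\rho^4)$ elsewhere. Averaging as before shows that $N\pi(f)$ equals the last two terms of Eq.~(\ref{eq:a1}) for this $f$. Up to $O(1/N)$,
\begin{equation}
\begin{gathered}
 N\pi(x^2)=\frac{\Gamma_{22}}{1-F'^2},\qquad
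 N\pi(x)=\frac{F''N\pi(x^2)}{2(1-F')},\\
 N\pi(r^2)=\frac{\Gamma_{33}}{\qs(\chi_1-F'^2)}.
\end{gathered}
\label{eq:moments}
\end{equation}
Since Eq.~(\ref{eq:hi}) is linear in $(f_1,f_2,f_3)$, we get, to the same accuracy,
\begin{equation*}
 a_1=-\frac12\Big(\frac{3P_4}{P^2}-1\Big)+N\pi\big(f_1x+f_2x^2+f_3r^2\big),
\end{equation*}
which is Eq.~(9) of Ref.~\cite{caesar} term by term.

\subsection{Why the surroundings settle}
\label{sec:settle}

We use Harris' theorem in the form proved in Ref.~\cite{hairer} (Theorems 1.2, 1.3 and 3.2). Suppose that a Markov chain and a function $\mathcal V\ge0$ satisfy $\E_u\mathcal V(u_1)\le\theta\mathcal V(u)+K$. Suppose also that, for some $R>2K/(1-\theta)$, every transition law from $\{\mathcal V\le R\}$ dominates $c\nu$ for one probability measure $\nu$. Then there is a unique stationary law, and Eq.~(\ref{eq:settle}) holds with $1+\mathcal V$ in place of $\Lambda_p$ and constants that depend only on $\theta$, $K$, $R$ and $c$. Both hypotheses concern a single layer. Below, $Q^+$ and $r^+$ are the values one layer after $u$.

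The signal size contracts. With $t=\ln(q/\qs)$ we have $w(q)=2\sinh|t|$. Writing out the Gaussian density shows that $\sqrt qF(q)$ increases. Together with (ii), this places $\ln[F(q)/\qs]$ strictly between $-t/2$ and $t$ for $t\ne0$. So $w(F(q))/w(q)<1$. This ratio tends to $|F'|<1$ at $\qs$, and by (ii) it stays away from one as $t\to\pm\infty$. Hence $w(F(q))\le\theta w(q)$ for all $q$.

For the noise, $|\phi(z)|\le C|z|$ gives $\|Q^+-F(Q)\|_{16}\le CQ/\sqrt N$. Also $\xi_2\ge c\min(Q,1)\min(\zeta^2,1)$, by (ii) or because $\sbb>0$. Thus $F(Q)\ge c\min(Q,1)$ and, by the inequality of arithmetic and geometric means,
\begin{equation*}
 Q^+\ge c\min(Q,1)\prod_j\min(\zeta_j^2,1)^{1/N}.
\end{equation*}
For $N\ge64$, independence and Jensen's inequality bound the sixteenth moment of the inverse product by $(\E[\min(\zeta^2,1)^{-1/4}])^{64}<\infty$. Now apply H\"older's inequality to $|w(a)-w(b)|\le C|a-b|[1+1/(ab)]$, with $a=Q^+$ and $b=F(Q)$. The result is
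\begin{equation}
 \|w(Q^+)\|_8\le\theta w(Q)+C[1+w(Q)]/\sqrt N.
 \label{eq:w}
\end{equation}

The alignment contracts too. Put $\tilde\chi=\sw\E[\zeta^2\phi'^2]$. At $x=0$ the map $T$ sends $r$ to
\begin{equation*}
 \frac{F'r}{\sqrt{(1-r^2)\chi_1+r^2\tilde\chi}}.
\end{equation*}
The Cauchy--Schwarz inequality for $F'=\sw\E[\phi\,\zeta\phi']/\sqrt{\qs}$ gives $F'^2\le(1-\sbb/\qs)\tilde\chi$. In fact $F'^2<\tilde\chi$. Otherwise $\sbb=0$ and $z\phi'\propto\phi$, so the Lipschitz function $\phi$ is linear on each half-line and $F'=1$, against (iii). Since also $F'^2<\chi_1$, the displayed value is at most $\theta|r|$ in modulus.

The map $U$ is Lipschitz near the compact curve $\{m(0,r):|r|\le1\}$, and $|r^+|\le1$ always. It follows that $|r^+|\le\theta|r|+C|S-m(0,r)|$, and so
\begin{equation}
 \|r^+\|_8\le\theta|r|+Cw(Q)+C/\sqrt N
 \label{eq:r}
\end{equation}
when $w(Q)\le1$. For $w(Q)>1$ this bound is trivial.

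Put $\tilde\rho=\lambda w(Q)+|r|$, with a large fixed $\lambda$. For large $N$, Eqs.~(\ref{eq:w}) and (\ref{eq:r}) give $\|\tilde\rho^+\|_8\le\theta\tilde\rho+C/\sqrt N$. By convexity $(\theta a+C)^p\le\theta a^p+C^p(1-\theta)^{1-p}$, so $\mathcal V=(\sqrt N\tilde\rho)^p$ meets the first hypothesis for $p=4$ and $8$.

Finally, nearby layers overlap. Let $\Sigma(u)$ be the covariance of $(z,\eta)$, and $\hat\Sigma$ the empirical second-moment matrix of the $N$ pairs. Up to a constant, their log density is
\begin{equation*}
 -\tfrac N2\big[\ln\det\Sigma+\tr(\Sigma^{-1}\hat\Sigma)\big],
\end{equation*}
and the bracket has zero gradient at $\Sigma=\hat\Sigma$. By Chebyshev's inequality, the event $|\hat\Sigma-\Sigma(0)|\le C/\sqrt N$ has probability at least $\frac12$ when $u=0$. If $\mathcal V(u)\le R$, then on this event both $\Sigma(u)$ and $\Sigma(0)$ lie within $O(N^{-1/2})$ of $\hat\Sigma$. The two brackets differ by $O(1/N)$, so the two densities agree up to a bounded factor. The second hypothesis follows, with $\nu$ the law of $U(S)$ at $u=0$ conditioned on the event. No constant depends on $N$, and $1+\mathcal V$ is comparable to $\Lambda_p$, so Eq.~(\ref{eq:settle}) is proved.

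\subsection{Scale-free activations and the shift}
\label{sec:shift}

Let $\phi$ have slope $1$ for $z>0$ and slope $\alpha\ne0$ for $z<0$. The symmetry $(z,\eta)\to(-z,-\eta)$ makes the sign of $z$ a fair coin independent of $\eta^2$, whatever the surroundings. The steps $\ln S_1$ are then independent and identically distributed, and no correction is needed. Equation~(\ref{eq:delta}) with $G=\ln S_1$ gives Eq.~(\ref{eq:main}) with
\begin{equation*}
 -2a_1=b_1=\frac{3P_4}{P^2}-1=\frac{5-2\alpha^2+5\alpha^4}{(1+\alpha^2)^2},
\end{equation*}
in agreement with the drift found in Ref.~\cite{kogler}.

For ReLU ($\alpha=0$) a whole layer is inactive with probability $2^{-N}$, so the statement must be conditioned on this not happening. The conditioned steps are still independent and identically distributed. Any active neuron gives $S_1\ge\sw\eta_j^2/N$, so their $L^4$ norm is $O(\ln N)$. Equation~(\ref{eq:delta}), with $G=0$ at $S_1=0$, then yields the same formulas.

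The shift of the edge of chaos follows from Eq.~(\ref{eq:main}). Fix $\sbb$, and take a point with $\chi_1=1$ at which (i)--(iii) hold and $\partial_{\sw}\ln\chi_1\ne0$. The strict inequalities used above survive a small change of $\sw$, so the error bounds are locally uniform. The drift therefore changes sign at the displacement
\begin{equation}
 \Delta\sw=-\frac{a_1}{N\,\partial_{\sw}\ln\chi_1}+O(N^{-2}).
\end{equation}

As a check, take $\tanh$ at $\sbb=0.05$, where $\sw=1.761$ and $\qs=0.570$. Quadrature gives $(h_1,h_2,h_3)=(-1.20,1.05,-0.90)$ and $b_1=3.99$. It also gives $a_1=-1.68$, $a_1+\frac12b_1=0.32$ and $\Delta\sw=7.9/N$, all three as quoted in Ref.~\cite{caesar}. Our comparisons are with the main text of that paper; we have not consulted its Supplemental Material, where its expression for $b_1$ appears.

\section{Discussion}

In the original walk the surroundings move the conditional mean of a step by order $N^{-1/2}$. Their second moments then enter the drift, and their memory enters the variance. In the corrected walk they move it by order $N^{-3/2}$, and rough bounds on them suffice. Their whole effect at order $1/N$ is carried by the three numbers in Eq.~(\ref{eq:hi}), which belong to the deterministic mean-field map.

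Like the result it proves, the argument concerns Gaussian weights and infinitesimal distances. The error bounds hold at fixed parameters as $N$ grows, and their constants deteriorate as $F'\to1$. We have not studied the joint limit, for which Ref.~\cite{caesar} proposes the criterion $N(1-F')\gg1$.

\end{document}
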